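# Exponentially many locally efficiency-optimal gaits for two classes of three-link swimmers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical studies of Purcell's swimmer report one or two gaits that locally maximize Lighthill's efficiency. We prove that in two settings there are infinitely many. Their efficiencies are dense in an interval ending at the global maximum, and the number in each subinterval grows at least exponentially with the length of the gait. The first setting is a sufficiently small bound on the joint angles. It covers generic link lengths, drag ratios and central spheres, including the slender-link swimmer with any link ratio. The second setting has unlimited joints and two hypotheses: efficiency drops when the swimmer is forbidden to undulate, and the best gaits satisfy a nondegeneracy condition. We verify both for nearly slender swimmers with short side links and at most a small sphere. In both settings we also prove that a symmetric periodic gait attains the best efficiency over all motions.

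## I. Introduction

Purcell's swimmer [2] consists of three rigid links and two actuated joints in a viscous fluid. Becker, Koehler and Stone [3] formulated its dynamics, and it has since become a standard test of gait optimization. Tam and Hosoi [4] computed an efficiency-optimal gait using Fourier series. Raz and Avron [5] pointed out that computations of this kind need not give global optima. Ramasamy and Hatton [6] recovered the gait of [4] as a balance between enclosed weighted area and perimeter.

Berkovich Lahav, Wiezel and Or [1] recently added a central sphere and a variable drag ratio to the model, and maximized efficiency using Pontryagin's Maximum Principle (PMP). Among gaits with two reflection symmetries they found two local optima for each of their swimmers. For Purcell's model, the new one is 46% more efficient than the gait of [4]. This raises two questions. How many local optima remain to be found? Is there a best gait at all?

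Earlier results address related problems. Chambrion, Giraldi and Munnier [7] prove the existence of optimal strokes for a prescribed displacement. Alouges et al. [8] solve the small-amplitude version of that problem. Bettiol et al. [9] compute periodic PMP extremals of Purcell's swimmer and their conjugate points. Kanazawa, Ishimoto and Kawaguchi [10] show that symmetric strokes are optimal for a nearly circular swimmer, at leading order in the deformation. To our knowledge, no earlier work proves that a three-link swimmer has infinitely many local maxima of efficiency.

In this work we answer both questions in two settings, stated precisely in Section II-C. Setting (A) is a generic design with a small joint bound. Setting (B) is a swimmer with unlimited joints whose best motions undulate and are nondegenerate. In both, a best gait exists (Theorem 1), and the efficiencies of the other local optima are dense in an interval just below it (Theorem 2). If the best gaits have both symmetries, the same holds within the quarter-gait problem of [1] (Theorem 3). These are statements about the exact nonlinear model.

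The proof glues long runs of optimal strokes to occasional maneuvers. The gluing follows the variational approach of Mather [11], Séré [12], and Coti Zelati and Rabinowitz [13], and uses Mañé's action potential [14]. Such constructions need a nondegeneracy condition on connecting orbits, which is usually assumed. The main step here is to prove it, using the swimmer's symmetry and integer invariants of its extremals.

## II. The three-link swimmer model

In this section we recall the model of [1], record its symmetries, and define the two settings.

### A. Dynamics and efficiency

The central link has length $2h$, center $P=(x,y)$ and heading $\theta$, and carries a sphere of radius $r_s\ge0$. The side links have length $l$ and directions $\theta+\phi_1$ and $\theta+\pi-\phi_2$. The axial and normal drag coefficients are $1$ and $\chi$, and the viscosity is fixed. With $\Phi=(\phi_1,\phi_2)$, force and torque balance give

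$$(\dot x,\dot y,\dot\theta)^T=\mathbf G(\Phi,\theta)\dot\Phi,\qquad \text{power}=\dot\Phi^T\mathbf W(\Phi)\dot\Phi. \tag{1}$$

The coefficients are analytic and $2\pi$-periodic, and $\mathbf W$ is positive definite. Put

$$\sigma=\tfrac12(\phi_1+\phi_2),\qquad \delta=\tfrac12(\phi_1-\phi_2).$$

The *state* is $(\sigma,\delta,\theta)$, with $\delta$ and $\theta$ taken modulo $2\pi$.

A *path* is a Lipschitz solution of (1) on a compact interval that respects the joint bound, if there is one. Its *length* is $L=\int(\dot\Phi^T\mathbf W\dot\Phi)^{1/2}dt$. Its displacement is $\Delta P$, with first component $X$. We run paths at unit power, so $L$ is also the duration.

A *gait* is a path after which $\phi_1,\phi_2,\theta$ have returned modulo $2\pi$. Constant power is the best timing [3], and gives Lighthill's efficiency

$$\xi=2(h+l)\,(|\Delta P|/L)^2 .$$

A gait is *locally optimal* if no gait whose joint-angle curve is sufficiently uniformly close to it is more efficient. Define the best long-run speed over all motions by

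$$c_*=\limsup_{T\to\infty}\ \sup_{L=T}\ |\Delta P|/L,\qquad \xi_*=2(h+l)c_*^2 .$$

Every gait has $\xi\le\xi_*$. It is *globally optimal* if equality holds.

We say that paths *converge* if their lengths are bounded and their states converge uniformly after reparametrization. Paths of bounded length have convergent subsequences, modulo the periodicity of (1). Under convergence, $\Delta P$ is continuous and $L$ is lower semicontinuous. If the lengths also converge to the length of the limit, the unit-power parametrizations converge uniformly.

### B. Symmetries

The following symmetries are well known [15], [16]. The side links are parallel, forming an S-shape, on the *walls* $\Sigma_k=\{\sigma=k\pi\}$. All walls are equivalent under $(\sigma,\delta)\mapsto(\sigma+\pi,\delta+\pi)$.

Rotate a motion by $\pi$, exchange the labels of the side links, and reverse time. The result is a path with the same $L$ and $\Delta P$, whose states are transformed by

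$$(\sigma,\delta,\theta)\mapsto(2k\pi-\sigma,\delta,\theta).$$

We call it the *reflection* in $\Sigma_k$. A path from a wall to a wall, followed by its reflection in the final wall, is a gait with zero net rotation.

Three further operations preserve $L$ and $X$:

- changing the signs of $\sigma,\delta,\theta$;
- reversing time and adding $\pi$ to $\theta$;
- the *mirror* operation, which reverses time and changes the signs of $\delta,\theta$.

The *quarter-gait problem* of [1] maximizes $|X|/L$ over paths from $\{\delta=\theta=0\}$ to $\Sigma_0$. Reflection and mirroring extend such a path to a gait, which we call *doubly symmetric*.

### C. The two settings

Let $F_1(\Phi,\theta)$ and $F_2(\Phi)$ be the $x$-displacement and the rotation produced by an infinitesimal counterclockwise loop of shapes, per unit $\mathbf W$-area. Up to a common factor, these are the functions so named in [1]. A nonconstant path is *regular* if it visits a shape, strictly inside the joint bounds, where $F_2\neq0$.

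Let $b$ and $\kappa$ be the values of $F_1$ and $\partial_\sigma F_2$ at $\Phi=0$, $\theta=0$, renormalized to the area $d\sigma\,d\delta$. Define $c_0$ like $c_*$, but using only paths that meet each wall at most once. Thus $c_0$ is the best speed of a swimmer forbidden to undulate.

**Setting (A).** The design has $b\kappa\ne0$, and $|\phi_i|\le\phi_{\max}$, where $\phi_{\max}>0$ is below a threshold depending on the design. The only wall is $\Sigma_0$.

**Setting (B).** The joints are unlimited, $c_0<c_*$, and every globally optimal gait is regular.

**Proposition 1.** *(i) The condition $b\kappa\neq0$ holds outside a proper algebraic set of designs. It holds for $\chi=2$, $r_s=0$ and every link ratio.*

*(ii) The hypotheses of (B) hold whenever $l/h$, $r_s/h$ and $|\chi-2|$ are sufficiently small.*

The proof, with formulas for $b$ and $\kappa$, is in Appendix D.

## III. Extremals of the optimal control problem

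We now put the PMP conditions in geometric form and prove a compactness property.

Displace a shape curve a small distance $n(t)$ to its right. To first order, the final heading changes by $\int F_2n\,dt$, and $X$ changes by $\int(F_1+(y-y_{\rm end})F_2)n\,dt$. The length changes by $\int k_gn\,dt$, where $k_g$ is the geodesic curvature in the metric $\mathbf W$. Accordingly, a *$c$-extremal* is a $C^1$ path with a function $\lambda$ such that

$$\dot\lambda=\dot y,\qquad c\,k_g=F_1+\lambda F_2\quad\text{away from the joint bounds}. \tag{2}$$

Without joint bounds, extremals are analytic.

**Lemma 1.** *Let $c>0$. Suppose a path minimizes $cL-X$ among nearby paths of nearly the same length, with the same initial state and final shape. Suppose that the final heading is free, or that it is fixed and the path is regular. Then the path is a $c$-extremal. If the final heading is free, $\lambda$ vanishes at the end.*

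*Proof.* On a regular path, a variation supported where $F_2\ne0$ changes the final heading at a nonzero rate. It can therefore correct any small heading error at proportional cost, which gives the multiplier rule (2). With a free heading no correction is needed, and $\lambda=y-y_{\rm end}$.

One-sided variations at the bounds show that $\frac{d}{dt}(\mathbf W\dot\Phi)$ is locally a measure, so $\dot\Phi$ has one-sided limits. A corner could be cut at scale $s$, saving length of order $s$ while changing $X$ and the heading by $O(s^2)$. Hence there are no corners. ∎

At interior times, an extremal therefore meets the boundary of the square $|\phi_i|\le\phi_{\max}$ only tangentially, and avoids its vertices. Its curvature is bounded in terms of $c$ and $\max|\lambda|$, since its direction is prescribed at contact times and obeys (2) between them.

**Lemma 2.** *Suppose $c_j\to c>0$, and $c_j$-extremals converge, together with their lengths, to a regular path. Then their multipliers are bounded and the convergence is $C^1$.*

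*Proof.* Away from the bounds, (2) has the form $\frac{d}{dt}(c\mathbf W\dot\Phi)=\lambda\tilde F_2\dot\Phi^\perp+O(1)$, where $\tilde F_2=F_2\sqrt{\det\mathbf W}$. Integrate over an interval on which the limit avoids the bounds and has $\int\tilde F_2\dot\Phi\,dt\ne0$. Since $\dot\lambda$ is bounded, this bounds $\lambda$, and hence the curvature. ∎

## IV. Globally efficiency-optimal gaits

In this section we describe the best gaits. The tool is cutting at walls and reflecting, in the spirit of Steiner's treatment of the isoperimetric problem.

### A. Formulation in terms of an action

Define the *action* $A=c_*L-X$. An *arc* is a wall-to-wall path whose interior avoids the walls. A *null path* is a nonconstant wall-to-wall path with $A=0$.

**Lemma 3.** *Suppose $c_0<c_*$. There are $a,C,\ell_0>0$ with the following properties.*

*(i) Every wall-to-wall path has $|\Delta P|\le c_*L$, and hence $A\ge0$. If its ends are on different walls, then $A\ge a$.*

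*(ii) Every arc has $A\ge aL-C$. Arcs shorter than $\ell_0$, and the portion of a path lying on walls, have $A\ge c_*L/2$.*

*(iii) If wall-to-wall paths have $A/L\to0$, then along a subsequence they contain arcs converging, modulo periodicity, to a null path. In particular, null paths exist.*

*Proof.* (i) Repeated reflection gives arbitrarily long paths with the same ratio $|\Delta P|/L$. If we start from an arc joining different walls, these paths meet each wall at most once. Such an arc therefore has $A\ge(c_*-c_0)L$, and its length is bounded below. Every path between different walls contains one.

(ii) The first bound follows from the definition of $c_0$. For the second, write $\dot x=g_\sigma\dot\sigma+g_\delta\dot\delta$. By the reflection symmetry, $g_\delta=0$ on walls. So $\dot x=0$ almost everywhere on walls, and a path with both ends on the same wall has $|X|\le CL^2$.

(iii) The ratio $A/L$ is a weighted average over the arcs and the wall portion, so some arcs have $A/L\to0$. By (ii), their lengths are bounded above and below, and any limit is null. Paths with $A/L\to0$ are obtained by extending long, nearly fastest paths to the walls. ∎

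### B. Results

**Theorem 1.** *In settings (A) and (B), $c_0<c_*$ and a globally optimal gait exists. Every such gait repeats a loop made of one arc and its reflection, which crosses one wall twice, at right angles. In (A) the loop is doubly symmetric, and unique up to its direction of travel.*

Orient these *optimal loops* so that they swim along $+x$. A loop's *base point* $p$ is the state at which it crosses its wall with $\dot\sigma>0$, and we denote the loop by $\Gamma_p$. A *family* $U$ is a connected component of the set of base points on a wall. Let $\hat U$ consist of both wall crossings of all its loops.

Since $F_2$ is analytic and not identically zero, the Chow–Rashevskii theorem shows that nearby states are joined by short paths. At a joint bound, one first steps into the interior. We measure the distance between states by the shortest path length.

Let $\Lambda$ exceed the length of every optimal loop by at least $1$, and fix $0<\rho<1$. A *stroke of $U$* is a path with both ends on the wall of $U$ that has $L\le\Lambda$ and has uniform distance at most $\rho$, up to reparametrization, from some $\Gamma_p$ with $p\in U$.

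For $q$ on the wall of $U$, let $v_U(q)$ be the infimum of the action of paths from $U$ to $q$. It is continuous in $q$. By reflection, it is also the infimum over paths from $q$ to $U$.

**Lemma 4.** *In settings (A) and (B):*

*(i) Every null path runs along an optimal loop. Each wall has finitely many families, all compact, and $\Gamma_p$ depends continuously on $p$ in $C^1$. The sets $\hat U$ are pairwise disjoint, and no base point is the second crossing of a loop.*

*(ii) The function $v_U$ vanishes exactly on $\hat U$.*

*(iii) For each $\eta>0$ there are $r>0$ and $M$ with the following property. For every $m\ge M$, any two wall points within $r$ of $U$ are joined by exactly $m$ strokes of total action at most $\eta$.*

Theorem 1 and Lemma 4 are proved in Appendix A.

## V. Multiple locally efficiency-optimal gaits

We first explain the mechanism, then formulate the property on which it rests, and finally state the main results.

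### A. Motivation

Interrupt a long run of optimal strokes by a maneuver that no small deformation can remove. In (A), the swimmer turns around and continues in the same direction with its stroke reversed. In (B), it advances $\sigma$ by $2\pi$.

The resulting gait would improve if it contained more strokes per maneuver. It can be locally optimal only if strokes cannot be added gradually. We must therefore exclude a continuous family of cheapest maneuvers along which an extra stroke appears.

We do so with integer invariants. In (B), the reflection symmetry forces the tangent of each optimal loop to make an odd number of turns, so an extra stroke changes the turning number. In (A), strokes of opposite orientations could appear in pairs, so we also count the extrema of $\sigma$.

### B. Formulation in terms of transitions

For two families $U_0,U_1$, write $v_j=v_{U_j}$, and let $J$ be the infimum of the action of paths from $U_0$ to $U_1$. A path from the wall of $U_0$ to the wall of $U_1$ has *excess*

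$$E=v_0(\text{start})+A+v_1(\text{end})-J\ \ge0 .$$

A *transition* is such a path with $E=0$. It minimizes $A$ between its end states.

**Lemma 5.** *In settings (A) and (B) there are families $U_0,U_1$ with $J>0$ and the following property. For all $\rho\in(0,1)$ and $\alpha>0$ there is a compact set $\mathcal D$ of transitions such that:*

*(i) A sequence of transitions converging to a member of $\mathcal D$ eventually lies in $\mathcal D$.*

*(ii) Members of $\mathcal D$ are regular, have $\dot\sigma>0$ at both ends, and satisfy $v_0(\text{start})\le\alpha$ and $v_1(\text{end})\le\alpha$.*

*(iii) There are transitions with ends arbitrarily close to $U_0$ and $U_1$ that consist of strokes of $U_0$, a member of $\mathcal D$, and strokes of $U_1$.*

*In (A), the two families are the two directions of travel of the optimal loop. In (B), $U_0\subset\Sigma_0$ and $U_1$ is its translate by $2\pi$ in $\sigma$.*

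The proof is in Appendix B.

### C. Results

**Theorem 2.** *In settings (A) and (B) there is $\xi_1<\xi_*$ with the following property. For every nonempty open interval $I\subset(\xi_1,\xi_*)$ there is $s>0$ such that, for all large $T$, at least $\exp(sT)$ distinct locally optimal gaits have efficiency in $I$, length at most $T$, and zero net rotation.*

Time shifts and repetitions of a gait are not counted as distinct. In (B), these gaits close up modulo full turns of the joints. The gaits of the next theorem close up in the plane of joint angles.

**Theorem 3.** *Assume (A), or assume (B) and that every globally optimal gait is doubly symmetric. Then the conclusion of Theorem 2 holds for local maximizers of the quarter-gait problem, with the joint bound imposed in (A).*

In case (B) of Theorem 3, all these maximizers solve the PMP boundary value problem of [1]. Both theorems are proved in Appendix C.

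## VI. Conclusion

In settings (A) and (B), a best gait exists, and the efficiencies of locally optimal gaits are dense in an interval below its efficiency. No finite list of local optima is then complete, and no second-best efficiency exists. Theorem 1 shows how a search can avoid the optima constructed here: it suffices to optimize a single arc from a wall back to the same wall.

The results have limitations. We have not estimated the threshold in (A) or the width $\xi_*-\xi_1$, and the constructed gaits contain many strokes. In (A) the links never collide. In (B) they pass over one another, which the unbounded model permits. We have not verified the hypotheses of (B) for the equal-link swimmer or for the robot of [1], so for those designs with unlimited joints the theorems are conditional. A computer-assisted check of (B) is a natural next step.

## Appendix A. Proof of Theorem 1 and Lemma 4

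Suppose $c_0<c_*$. A globally optimal gait must meet a wall. Started there and suitably rotated, it is a null path. Conversely, a null path and its reflection form a globally optimal gait. It therefore suffices to describe null paths.

By Lemma 3(i), a null path minimizes $A$ with free final heading, and has $\Delta y=0$ between any two of its wall points. By Lemma 1 it is a $c_*$-extremal with $\lambda=0$ at every wall point. Extending it by reflections at its ends gives another null path, which must be $C^1$. Applying this to its sub-paths shows that $\dot\delta=0$ at every wall point.

### 1) Setting (B)

By uniqueness for (2), a null path is determined, up to its duration, by its initial state and the sign of $\dot\sigma$. Its first arc returns to the same wall, by Lemma 3(i). Its next arc is then the reflection of the first. This proves Theorem 1.

A loop is determined by either of its crossings. A base point cannot also be a second crossing, since joining the two upper arcs there would give a null path that is not $C^1$.

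Launch the extremal with $\dot\delta=0$, $\dot\sigma>0$, $\lambda=0$ from a wall point $p$. Near a base point, it first returns to the wall transversally, so its action up to that return is analytic in $p$. The base points are locally the zeros of this function. They form a compact set, because null arcs have lengths bounded above and below.

A compact real-analytic set has finitely many components, and any two points of a component are joined within it by a curve of uniformly bounded length [17]. This gives Lemma 4(i).

Since $\Gamma_p$ is regular, a smooth two-parameter variation moves its final state to any nearby wall point $q$. The action of this variation is smooth and nonnegative, and vanishes at $q=p$. It is therefore $O(|q-p|^2)$ in coordinates, uniformly in $p$.

Divide a curve in $U$ into $m$ equal steps. This joins its ends by $m$ strokes of total action $O(1/m)$. Short paths to and from $U$ can be absorbed into the first and last strokes. This gives Lemma 4(iii).

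### 2) Setting (A)

Put $\epsilon=\phi_{\max}$. At the straight shape, $\dot\theta=-m_\theta\dot\delta$ and the sideways body velocity is $-m_y\dot\sigma$, with constants given in Appendix D. In complex notation, replace $\theta$ by $\vartheta=\theta+m_\theta\delta$, and $P$ by $P+im_y\sigma e^{i\vartheta}$. This does not change $P$ on the wall.

Divide shapes and lengths by $\epsilon$ and displacements by $\epsilon^2$. Rescale $\sigma$ and $\delta$ so that $\mathbf W(0)$ becomes the identity. The square becomes a fixed rhombus $D$, with the wall as a diagonal. By parity in $\Phi$,

$$dP=e^{i\vartheta}(\omega+O(\epsilon)),\qquad d\vartheta=\epsilon^3(\beta+O(\epsilon)),$$

$$d\omega=b\,d\sigma\wedge d\delta,\qquad d\beta=\kappa\sigma\,d\sigma\wedge d\delta.$$

Here $\omega,\beta$ are real one-forms, positive factors have been absorbed into $b,\kappa$, and the metric is Euclidean up to $O(\epsilon)$. All coefficients are smooth in $\epsilon$. After rescaling $\lambda$, equation (2) becomes

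$$c\,k_g=b\cos\vartheta+\lambda\kappa\sigma+O\big(\epsilon(1+|\lambda|)\big),\qquad\dot\lambda=O(\epsilon^3). \tag{A1}$$

Let $\varrho$ be the largest ratio of area to perimeter among subsets of $D$. For a convex planar domain, the maximizer $K$ is unique and is the union of the discs of radius $\varrho$ in the domain, and $\varrho$ is less than the inradius [18]. Thus $\partial K$ consists of a segment on each side of $D$ and four circular arcs.

The coarea formula, applied to the winding number, gives $|\oint\omega|\le|b|\varrho L$ for closed curves in $D$. Equality requires the curve to run around $\partial K$ without backtracking. By uniqueness of $K$, either half of $D$ has a strictly smaller constant.

Cut a path into pieces of fixed large length. On each piece $\vartheta$ is nearly constant, and we may close the piece by a segment. This shows that $\limsup_{\epsilon\to0}c_*\le|b|\varrho$. Half of $\partial K$ gives the matching lower bound.

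The same argument shows that paths in one half of $D$ satisfy $X\le c'L+C$, with $c'<|b|\varrho$ and $C$ independent of small $\epsilon$. Hence $c_0<c_*$.

Null arcs now have lengths bounded above and below, uniformly in $\epsilon$. As $\epsilon\to0$, those above the wall converge along subsequences, with their lengths, to the upper half of $\partial K$, and $\cos\vartheta\to\pm1$. Since $\lambda=O(\epsilon^3)$, their free parts have curvature $\pm1/\varrho+o(1)$, and the convergence is $C^1$.

Such an arc must touch both upper sides of $D$. It cannot leave a side and return to it, as this would require a full turn. It therefore consists of three free parts and two boundary segments.

The arc is determined by its initial $\delta$, the two segment lengths, and its initial $\vartheta$. These four numbers satisfy four smooth equations:

1. The first free part is on the first side when it becomes parallel to it.
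2. The second free part is on the second side when it becomes parallel to it.
3. The third free part is on the wall when it becomes perpendicular to it.
4. $\Delta y=0$.

At $\epsilon=0$, changing the $j$th unknown, for $j\le3$, translates the $j$th free part transversally to its target line and leaves the earlier parts fixed. The first three equations involve $\vartheta$ only through $\cos\vartheta$. The fourth is $\sin\vartheta\int\omega=0$, with $\int\omega\neq0$. So at $\vartheta=0$ or $\pi$, the Jacobian is triangular and invertible.

By the implicit function theorem, with parameters $\epsilon$ and $c$, there is at most one upper null arc near each of these headings. Both exist, by Lemma 3(iii) and time reversal. Uniqueness makes each invariant under mirroring.

This proves Theorem 1 and Lemma 4(i), with two one-point families. The two loops are regular, since $\kappa\ne0$, and have turning numbers $+1$ and $-1$. Lemma 4(iii) follows by adding short paths to repeated loops.

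### 3) Proof of Lemma 4(ii)

Clearly $v_U=0$ on $\hat U$. Conversely, consider a wall-to-wall path from $U$ with very small action. By Lemma 3 it meets only one wall, and its short arcs and wall portion have small total length. By compactness, each remaining arc has both ends near a single set $\hat U'$. These sets are finitely many, compact and disjoint. By induction along the path, all its wall points are near $\hat U$. ∎

## Appendix B. Proof of Lemma 5

We may decrease $\alpha$ freely. We use the following observation in both settings.

Suppose a transition contains a wall-to-wall part of length at least $\Lambda$, with action at most $\alpha$ and with $v_U\le\alpha$ at its wall points. Consider portions of this part with ends on the wall and with length between $\Lambda$ and a fixed bound. As $\alpha\to0$, they converge along subsequences, with their lengths, to null paths on loops of $U$.

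For small $\alpha$, the transition is therefore regular, and Lemmas 1 and 2 apply. **The part consists of strokes that are $C^1$-close to loops of $U$, with at most one extra arc at each end.**

For an extremal whose tangent points nearly in the $+\sigma$ direction at both ends, let $\nu$ be the total turning of the tangent, divided by $2\pi$ and rounded to the nearest integer. It is locally constant in $C^1$.

### 1) Setting (B)

Let $J_0\ge a$ be the infimum of the action of paths from base points on $\Sigma_0$ to $\Sigma_1\cup\Sigma_{-1}$. Some family $U_0$ and one of the two walls realize this infimum. By symmetry we may take the wall to be $\Sigma_1$. Let $U_1$ be the reflection of $U_0$ in $\Sigma_1$. Splitting paths at $\Sigma_1$ and reflecting shows that $J=2J_0$.

Call a path from $\Sigma_0$ to $\Sigma_1$ an *exit* if $v_0(\text{start})+A=J_0$. The transitions are exactly the concatenations of an exit and a reflected exit.

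An exit is analytic by Lemma 1. It avoids $\Sigma_{-1}$, since otherwise $v_0(\text{start})+A\ge J_0+a$. It meets $\Sigma_1$ only at its end. Otherwise its last part would be null, and by analyticity the whole exit would lie on a loop of $\Sigma_1$, which cannot reach $\Sigma_0$. A regular exit ends perpendicularly to $\Sigma_1$, because it forms a $C^1$ transition with its own reflection.

The *zone* of an exit runs up to its last point on $\Sigma_0$ with $v_0\le\alpha$. The rest is its *core*. Along an exit, $v_0$ increases between points of $\Sigma_0$ by exactly the action spent. So the observation applies to any zone of length at least $\Lambda$.

*The core has bounded length.* From each interior wall point of the core, $\Sigma_1$ is reached with action at most $J_0-\alpha$. By the definition of $J_0$, these points stay away from all optimal loops. Lemma 3(ii) and (iii) then bound the length of the core in terms of $\alpha$. The same argument applies to paths from $U_0$ with action at most $J_0+\alpha/2$, stopped on reaching $\Sigma_1$.

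*Long exits exist.* Take a minimizing sequence from $U_0$ to $\Sigma_1$, and prefix more and more optimal loops. For any $\alpha'\le\alpha$ and any $T$, retain the core defined by $\alpha'$, together with a preceding wall-to-wall portion of length between $T$ and $T+C$. A limit is an exit with $v_0\le\alpha'$ on an initial part of length at least $T$.

Let $\mathcal T$ be the set of exits that start with $\dot\sigma>0$ and have a zone of length at least $\Lambda$. It is closed under convergence. Convergent exits have convergent lengths, so by Lemma 2, $\nu$ is locally constant on $\mathcal T$.

The upper arc of an optimal loop starts in the $+\sigma$ direction and ends in the $-\sigma$ direction. It thus turns through an odd multiple of $\pi$, and its reflection turns through the same angle. The loops of $U_0$ therefore have a common **odd** turning number $\nu_0$. An exit in $\mathcal T$ with $n$ complete strokes in its zone has

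$$\nu=\nu_0n+O(1),\qquad \nu_0\ne0. \tag{B1}$$

The error is bounded by Lemma 2, applied to the core extended back to include one complete stroke.

Fix a large $n$, and trim the long exits above so that exactly $n$ complete strokes remain in the zone. One value $\nu^*$ occurs for arbitrarily small $\alpha'$. Let $\mathcal E=\{\gamma\in\mathcal T:\nu(\gamma)=\nu^*\}$.

By (B1), all members of $\mathcal E$ have $n+O(1)$ strokes in the zone, so $\mathcal E$ is compact. The core defined by $\alpha/2$ is also bounded, so for large $n$ they have $v_0\le\alpha/2$ on a long initial part. Nearby exits therefore lie in $\mathcal T$, and hence in $\mathcal E$.

Let $\mathcal D$ be the set of transitions whose first half and reflected second half both lie in $\mathcal E$. It satisfies (i)–(iii).

### 2) Setting (A)

We use the scaled variables of Appendix A. Let $T_0$ be twice the perimeter of $D$.

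**Claim.** *For small $\epsilon$, on a regular path of length at least $T_0$ that minimizes $A$ between its end states, all zeros of $\dot\sigma$ at interior times are simple.*

*Proof.* Such zeros occur away from $\partial D$, because no side is parallel to the wall. Suppose that $\dot\sigma=\ddot\sigma=0$ at some time, along a sequence $\epsilon\to0$. Take sub-paths of length $T_0$ containing these times. Pass to a subsequence on which the shape curves converge uniformly to a curve $q$, the headings converge to a constant $\vartheta$, and $c_*\to c=|b|\varrho$.

Suppose first that $\lambda$ stays bounded. The limit of (A1) is $ck_g=b\cos\vartheta+\lambda\kappa\sigma$, with constant $\lambda$. Its solution with $\dot\sigma=\ddot\sigma=0$ is a line parallel to the wall. For small $\epsilon$, the path follows this line in $C^1$ until it meets $\partial D$ transversally. In at least one time direction this happens at an interior time, which is impossible.

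Suppose instead that $|\lambda|\to\infty$. Dividing the integrated extremal equation by $\lambda$, as in Lemma 2, gives $\sigma\dot q=0$ almost everywhere in the interior of $D$.

Moreover, every curve $q'$ with the same ends and the same $\int\beta$ as $q$ satisfies

$$cT_0-\cos\vartheta\int_q\omega\ \le\ cL(q')-\cos\vartheta\int_{q'}\omega. \tag{B2}$$

Indeed, short end segments and a small loop off the wall turn $q'$ into an exact competitor for small $\epsilon$, at arbitrarily small cost.

Taking $q'=q$ shows that $q$ has unit speed. It therefore lies in the graph formed by $\partial D$ and the wall. By (B2) it never backtracks, since removing a backtrack preserves both integrals. Given its length, it must pass through an end of the wall diagonal and make a corner there.

Cut this corner at scale $s$. The length decreases by order $s$, while $\int\omega$ changes by $O(s^2)$ and $\int\beta$ changes by $O(s^3)$. A loop of length $O(s^{3/2})$, attached at a point of $q$ off the wall, restores $\int\beta$. This contradicts (B2) and proves the claim.

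Now fix such an $\epsilon$, and let $U_0,U_1$ be the two families. Lemma 4(ii) gives $J>0$. At the wall points of a transition, $v_0+v_1=J$, and $v_0$ increases by the action spent.

The *initial zone* ends at the last wall point with $v_0\le\alpha$. The *final zone* begins at the first later wall point with $v_1\le\alpha$. The wall points strictly between them stay away from both optimal loops, so by Lemma 3 this core has bounded length. The same holds along a minimizing sequence from $U_0$ to $U_1$.

Pad such a sequence with optimal loops at both ends and take limits as before. This gives transitions with arbitrarily long zones and with ends arbitrarily close to $U_0$ and $U_1$.

Let $\mathcal T$ consist of the transitions of length at least $T_0$ that have $\dot\sigma>0$ at both ends and both zones of length at least $\Lambda$. It is closed under convergence.

Let $N$ be the number of zeros of $\dot\sigma$. Both $\nu$ and $N$ are locally constant on $\mathcal T$. For $N$, this follows from the claim, because Lemma 2 and (2) give $C^2$ convergence near each zero. If the zones contain $n_0$ and $n_1$ complete strokes, then

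$$\nu=\pm(n_0-n_1)+O(1),\qquad N\ge2(n_0+n_1). \tag{B3}$$

By compactness, $N$ is bounded when $n_0+n_1$ is bounded.

Fix a large $n$, and trim the long transitions to $n_0=n_1=n$. One pair $(\nu^*,N^*)$ occurs for original ends arbitrarily close to $U_0$ and $U_1$. Let $\mathcal D$ be the set of members of $\mathcal T$ with these invariants.

By (B3), members of $\mathcal D$ have bounded length, so $\mathcal D$ is compact. They also have $|n_0-n_1|$ bounded independently of $n$, while $N^*\ge4n$. So both zones of every member are long when $n$ is large. As in (B), nearby transitions then lie in $\mathcal T$, and hence in $\mathcal D$. Properties (i)–(iii) follow. ∎

## Appendix C. Proof of Theorems 2 and 3

Take $U_0,U_1$ from Lemma 5, and let $U_{j+1}$ be the reflection of $U_{j-1}$ in the wall of $U_j$. In (A) these families alternate. In (B) they are translates of $U_0$.

**Step 1: constants.** Using Lemma 4, choose $\rho$ so small that:

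- strokes have length at least some $\ell>0$;
- the only null strokes of $U_j$ are its loops;
- $v_j\le J/4$ at the ends of strokes of $U_j$;
- the closed $\rho$-neighborhoods of the loops of distinct families $U_j$ are disjoint.

Given $c$, call a stroke *loose* if it satisfies three conditions:

1. Its distance and length constraints are strict.
2. It is regular.
3. If it is a $c$-extremal, it has $\dot\sigma>0$ at both ends.

Strokes with $A\to0$ converge along subsequences to optimal loops, with their lengths. By Lemma 2, there is $\alpha>0$ such that all strokes with $A\le5\alpha$ are loose whenever $|c-c_*|\le\alpha$.

Take $\mathcal D$ for these $\rho$ and $\alpha$, and let $\Lambda'$ exceed its maximal length by $1$. A *bridge* is a path from the wall of $U_0$ to that of $U_1$, of length at most $\Lambda'$, within distance $\rho'$ of a member of $\mathcal D$. By Lemma 5(i), we can choose $\rho'$ so that every bridge of zero excess lies in $\mathcal D$.

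By the same compactness argument, bridges of sufficiently small excess are loose for $c$ near $c_*$, and have $v_0(\text{start}),v_1(\text{end})\le2\alpha$. Bridges from $U_j$ to $U_{j+1}$ are defined by reflection.

**Step 2: maximization.** Let $k\ge1$ and $n_0,\dots,n_k\ge n$. A *chain* consists of $n_0$ strokes of $U_0$, a bridge, $n_1$ strokes of $U_1$, a bridge, and so on, ending with $n_k$ strokes of $U_k$. For large $n$, Lemmas 4(iii) and 5(iii) provide a chain of action at most $k(J+1)$.

Chains with given $n_0,\dots,n_k$ form a compact set, so some chain $\gamma$ maximizes $X/L$. Call the maximum $c$. Then

$$0\le g:=c_*-c\le\frac{k(J+1)}{\ell\sum_jn_j}\le\frac{J+1}{\ell n}. \tag{C1}$$

The chain $\gamma$ minimizes $cL-X=A-gL$ among these chains. We show that all its pieces are loose when $n$ is large, uniformly in $k$ and the $n_j$.

**Step 3: all pieces are loose.** Fix a small $\eta\le\alpha/3$. Take $r$ and $M$ from Lemma 4(iii), with $r$ so small that $v_j\le\eta$ within $r$ of $U_j$. Call an end of a stroke *good* if it is within $r$ of its family.

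The ends of any run of strokes are within $\rho$ of the family. Join them to it by shortest paths, each absorbed into one optimal loop, and apply Lemma 4(iii) in between. This replaces any run of $m\ge M+2$ strokes by another with the same ends and the same number of strokes, whose action is at most a constant $C_0$.

By minimality, the corresponding run of $\gamma$ has action at most $C_0+gm\Lambda$. It thus contains a stroke of action at most $C_0/m+g\Lambda$. Fix $m$ large, and then take $n$ large. This stroke is close to an optimal loop, so every run of $m$ strokes contains a good point.

Choose a transition from Lemma 5(iii) whose ends are within $r$ of $U_0$ and $U_1$. Its action is at most $J$. Let it have at most $M'$ strokes on each side.

For large $n$, we can cut $\gamma$ at good points into windows, each with a number of pieces bounded independently of $n$. Each window is either a run of at least $M$ strokes, or one bridge with at least $M+M'$ strokes on each side. No good point is needed at the two ends of $\gamma$, which are free.

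Replace a window by one with the same numbers of strokes, built from Lemma 4(iii) and, if needed, the chosen transition. By (C1), $g$ times the length of a window is at most $\eta$ for large $n$. Minimality gives

$$A\le2\eta\ \text{ for a window without a bridge},\qquad A\le J+3\eta\ \text{ for a window with one}.$$

In the first case every stroke is loose. In the second, let $\tau$ be the bridge, and let $A_-$ and $A_+$ be the total actions of the strokes before and after it. The potentials at the two ends of $\tau$ are at most $\eta+A_-$ and $\eta+A_+$. Hence

$$E(\tau)\le2\eta+A_-+A(\tau)+A_+-J\le5\eta .$$

For small $\eta$, the bridge is therefore loose and $A(\tau)\ge J-4\alpha$. It follows that $A_-+A_+\le4\alpha+3\eta\le5\alpha$, so the strokes are loose too. Fix $n$ accordingly, with $n\ell>\Lambda'$.

**Step 4: local optimality.** Each piece is a regular local minimizer of $cL-X$ with fixed ends. It is thus a $c$-extremal, and has $\dot\sigma>0$ at its ends. So $\gamma$ strictly crosses a wall at every junction.

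Wall-to-wall paths that converge to $\gamma$ together with their lengths can therefore be cut near these junctions. By lower semicontinuity, the length of each piece converges. These paths are eventually chains, and so satisfy $X\le cL$. Applying this to small rotations of $\gamma$ gives $\Delta y=0$.

Let $\hat\gamma$ be $\gamma$ followed by its reflection. It is a gait with zero net rotation and $|\Delta P|/L=c$. Suppose that more efficient gaits have shape curves converging uniformly to that of $\hat\gamma$.

While the shape stays in a disc of radius $t$, integration by parts in (1) gives $|\Delta P|\le Ct(L+1)$. Cover the shape curve of $\hat\gamma$ by finitely many successive discs with $Ct<c/2$. This shows that the lengths of the competing gaits are bounded.

With matching initial headings, their displacements then converge to that of $\hat\gamma$. Since they are more efficient, their lengths converge too. Rotate them slightly so that they swim along $+x$, and cut them at wall crossings near the two ends of $\gamma$. Both halves eventually satisfy $X\le cL$, a contradiction. Thus $\hat\gamma$ is locally optimal.

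**Step 5: density and counting.** Choose $n'$ with $n'\ell>n\Lambda+2\Lambda'$. Take $n_0=n$, any word $(n_1,\dots,n_{k-1})\in\{n,n'\}^{k-1}$, and $n_k=m\ge n$. Write $c(m)$ for the maximum in Step 2. The following hold with constants independent of $k$ and the word.

- Each bridge in a chain has action at least $J/2$. Hence $c(n)\le c_*-g_0$ for some $g_0>0$.
- Deleting the last stroke shows that $c(m+1)\le c(m)+C/k$.
- By (C1), $c(m)\ge c_*-Ck/m$.

Let $c_*-g_0<c'<c''<c_*$. For large $k$, the first $m$ with $c(m)>c'$ has $c(m)<c''$ and $m=O(k)$. Each of the $2^{k-1}$ words thus gives a locally optimal gait of length $O(k)$, with speed in $(c',c'')$.

To distinguish these gaits, consider the maximal time intervals longer than $\Lambda'$ during which the state stays within $\rho$ of the loops of a single $U_j$. They correspond one-to-one to the runs of strokes, with each end run merged with its reflection. An interior run gives a duration in $[n_j\ell,\ n_j\Lambda+2\Lambda']$, which determines $n_j$.

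The periodic motion therefore determines the word, up to $2k$ starting positions and two choices for the parity of the walls. There are at least $2^{k-1}/(4k)$ distinct gaits. This proves Theorem 2, with $\xi_1=2(h+l)(c_*-g_0)^2$.

**Step 6: quarter gaits.** Under the hypotheses of Theorem 3, the last quarter of each loop of $U_0$ starts on $\{\delta=0,\ \theta=\theta_0\}$, where $\theta_0$ is $0$ or $\pi$. Prefix each chain by a piece from this line to $\Sigma_0$, constrained to lie near these quarters just as strokes lie near loops.

Such a piece and its mirror image form a wall-to-wall path. So the piece has $A\ge0$, and for small $\rho$ equality holds only for the quarters themselves.

Include this piece in the first window. Its replacement is an exact quarter, which ends in $U_0$. Steps 2–5 then apply unchanged, except that $\dot\sigma>0$ is neither required nor used at the initial point.

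Finally, rotate by $\theta_0$, and in (B) shift $\sigma$ by $-2\pi k$. The results are local maximizers of the quarter-gait problem. ∎

## Appendix D. Proof of Proposition 1

Let $R_x,R_y,R_\theta$ be the drag coefficients of the central link together with the sphere. For viscosity $\mu$,

$$R_x=2h+6\pi\mu r_s,\quad R_y=2\chi h+6\pi\mu r_s,\quad R_\theta=\tfrac23\chi h^3+8\pi\mu r_s^3.$$

Let $(v_x,v_y)$ be the body-frame velocity. With $s_1=1$ and $s_2=-1$, put

$$w_j=v_y+s_jh\dot\theta,\quad\Omega_j=s_j\dot\theta+\dot\phi_j,\quad N_j=w_j\cos\phi_j-s_jv_x\sin\phi_j .$$

Force and torque balance say that $\mathbf V=(v_x,v_y,\dot\theta)$ minimizes the dissipation

$$R_xv_x^2+R_yv_y^2+R_\theta\dot\theta^2+\sum_j\Big[l(v_x^2+w_j^2)+(\chi-1)lN_j^2+\chi l^2N_j\Omega_j+\tfrac13\chi l^3\Omega_j^2\Big]. \tag{D1}$$

### 1) The coefficients $b$ and $\kappa$

At $\Phi=0$, minimization gives $v_x=0$, $v_y=-m_y\dot\sigma$ and $\dot\theta=-m_\theta\dot\delta$, where

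$$m_y=\frac{\chi l^2}{R_y+2\chi l},\qquad m_\theta=\frac{\chi l^2(h+2l/3)}{S},\qquad S=R_\theta+2\chi l\,(h^2+hl+l^2/3).$$

The terms of (D1) of second order in $\Phi$ are

$$(R_x+2l)v_x^2-\sum_jf_j\,(2s_jv_x\phi_j+w_j\phi_j^2),\qquad f_j=(\chi-1)lw_j+\tfrac12\chi l^2\Omega_j .$$

At leading order $f_j=f_\sigma\dot\sigma+s_jf_\delta\dot\delta$, where

$$f_\sigma=\tfrac12\chi l^2-(\chi-1)lm_y,\qquad f_\delta=\tfrac12\chi l^2-Bm_\theta,\qquad B=(\chi-1)lh+\tfrac12\chi l^2.$$

Differentiating with respect to $v_x$ and $\dot\theta$ gives, through second order in $\Phi$,

$$v_x=\frac{2(f_\sigma\delta\dot\sigma+f_\delta\sigma\dot\delta)}{R_x+2l},\qquad 2S(\dot\theta+m_\theta\dot\delta)=4B\sigma v_x+\sum_js_j\phi_j^2(Bw_j+hf_j).$$

Taking curls, with $\dot x=v_x-\theta v_y$ to first order, yields

$$b=\frac{2(f_\delta-f_\sigma)}{R_x+2l}+m_ym_\theta,$$

$$\kappa=\frac2S\left[\frac{2B(2f_\delta-f_\sigma)}{R_x+2l}+h(f_\delta-f_\sigma)+B(m_y-hm_\theta)\right].$$

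Both are rational functions of the design. For $\chi=2$, $r_s=0$ and $h+l=1$, they reduce to

$$b=-\tfrac14hl^3(3+h),\qquad\kappa=-\tfrac32hl^3.$$

This proves (i).

### 2) Short side links

Take $2h=1$, and let $l\to0$, $r_s\to0$ and $\chi\to2$. Put $\mathbf R=\operatorname{diag}(R_x,R_y,R_\theta)$, and let $\mathbf H_j\mathbf V=(v_x,w_j)$ be the velocity of joint $j$. In complex notation, the side links have directions $t_1=e^{i(\delta+\sigma)}$ and $t_2=-e^{i(\delta-\sigma)}$. Their drag operators are $\mathbf Q_jw=\frac{1+\chi}2w+\frac{1-\chi}2t_j^2\bar w$.

Expanding the minimizer of (D1) gives

$$\mathbf V=\mathbf V_0+\tfrac12\chi l^3\,\mathbf R^{-1}\sum_{j\ne k}\mathbf H_j^T\mathbf Q_j\mathbf H_j\mathbf R^{-1}\mathbf H_k^T\dot t_k+O(l^4).$$

Here $\mathbf V_0=O(l^2)$ is a sum of terms that each involve one joint, so it has no curl. Its translational terms change sign when that joint turns by $\pi$, so they are derivatives of periodic functions. The power is $\frac23\chi l^3(\dot\sigma^2+\dot\delta^2)(1+O(l))$.

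In the limit, $\mathbf R=\operatorname{diag}(1,2,\frac16)$, and $\mathbf H_j\mathbf R^{-1}\mathbf H_k^T$ is complex conjugation for $j\neq k$. We also have

$$t_1^2dt_2+t_2^2dt_1=8e^{3i\delta}\sin\sigma\,d\delta+d(2ie^{3i\delta}\sin\sigma),$$

$$t_1^2dt_2-t_2^2dt_1=-8ie^{3i\delta}\cos\sigma\,d\delta+d(2e^{3i\delta}\cos\sigma).$$

The second identity shows that the rotation per unit area $d\sigma\,d\delta$ is

$$-12l^3(\sin\sigma\cos3\delta+o(1)). \tag{D2}$$

Since $\dot\theta=O(l^2)|\dot\Phi|$, the first identity shows that, up to the derivative of a bounded function of the state,

$$-\frac{\dot x}{4l^3}=\big(\cos\theta\cos3\delta-\tfrac12\sin\theta\sin3\delta\big)\sin\sigma\,\dot\delta+o(1)|\dot\Phi|. \tag{D3}$$

The bracket equals $a_\theta\cos u$, where $0<a_\theta\le1$ and $u=3\delta+\psi(\theta)$. From now on we measure $X$ in units of $4l^3$, and rescale $L$ to be asymptotically Euclidean in $(\sigma,\delta)$.

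*Lower bound for $c_*$.* The ellipse $\sigma=\cos t$, $\delta=\frac12\sin t$ is a gait, by symmetry. By Stokes' theorem, its limiting displacement is $\pi J_1(z)/z$, where $J_1$ is the Bessel function and $z^2=13/4$. The alternating series gives

$$J_1(z)/z\ge\tfrac12-\tfrac{z^2}{16}+\tfrac{z^4}{384}-\tfrac{z^6}{18432}>0.3225 .$$

Its squared speed is $\frac58(1-\frac35\cos2t)$. Using $\sqrt{1+w}\le1+w/2-w^2/8+w^3/16$, its length is at most $2\pi\sqrt{5/8}\,(1-9/400)<2\pi\cdot0.7728$. Hence $c_*>0.208$ near the limit.

*Upper bound for $c_0$.* On $0\le\sigma\le\pi$, put

$$G(\sigma)=0.17\,\big(1+3\min(\sigma,\pi-\sigma)\big).$$

Since $0\le\sin\sigma-0.51\sigma<0.34$ on $[0,\pi/2]$, we have $|\sin\sigma-G|\le0.17$. Also $|G'|/3=0.17$. For fixed $\theta$,

$$\cos u\sin\sigma\,d\delta=d\big(\tfrac13G\sin u\big)+(\sin\sigma-G)\cos u\,d\delta-\tfrac13G'\sin u\,d\sigma .$$

The last two terms together have norm at most $0.17$, and the variation of $\theta$ contributes $o(1)L$. The other strips are treated by periodicity. So along any arc, the integral of the right side of (D3) is at most

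$$(0.17+o(1))L+\tfrac23\cdot0.17 \tag{D4}$$

in absolute value.

A path that meets each wall at most once consists of at most two end pieces and of arcs with Euclidean length at least $\pi$. The end pieces obey (D4) with a larger additive constant. Therefore

$$c_0\le0.17\Big(1+\frac2{3\pi}\Big)+o(1)<0.207<c_* .$$

*Regularity.* The description of optimal loops in Appendix A used only $c_0<c_*$. Each loop has two arcs and speed above $0.208$, so (D4) bounds its length above. Along the loop $|\sin\sigma|\le L$, so (D3) bounds its length below.

Suppose that optimal loops lay in $\{F_2=0\}$ along a sequence of designs approaching the limit. By (D2), a limiting curve would lie in $\{\sin\sigma\cos3\delta=0\}$. There $\sin\sigma\,\dot\delta=0$ almost everywhere, so (D3) would give $X\to0$. This contradicts $X>0.208L$, and proves (ii). ∎
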